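# A Certificate-Free Proof of Exact Recovery for the Transformed Tensor Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor nuclear norm under a column-orthogonal transform was proposed in [1], together with exact recovery theorems for tensor robust principal component analysis and tensor completion. The established proofs of such theorems construct a dual certificate. This paper instead derives both from one inequality for the $\ell_1$ norm of a randomly sampled tensor. For every fixed transform, the argument also saves a logarithmic factor and lets the corruption signs depend on the support. The statements printed in [1] need corrections; in particular, their extension to a jointly optimized transform is false. We give counterexamples showing that the corrections are necessary.

## 1 Introduction

Videos and spectral images form third-order tensors whose slices often have low rank after a transform along the third mode. Tensor completion (TC) uses this structure to fill in missing entries, and tensor robust principal component analysis (TRPCA) uses it to remove sparse errors. Exact recovery by the tensor nuclear norm (TNN) is known for the Fourier transform [2, 3] and for other unitary transforms [4, 5]. The adaptive TNN (ATNN) of [1] allows a column-orthogonal matrix (COM), and Theorems 2 and 3 of [1] are the corresponding guarantees.

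These analyses follow the matrix theory, which certifies optimality by constructing a dual variable [6]. For completion, the standard short proof is Recht's version [8] of Gross's golfing scheme [7]. It was refined by Chen [9] and is still the textbook proof [12]. For robust PCA, Candès, Li, Ma and Wright [10] add a least-squares certificate and a derandomization of the signs; see also [11]. Recently, Hariri [13] and Yan et al. [14] reached the optimal matrix completion rate with more elaborate certificates. Table 1 compares these proofs.

Table 1: The ingredients of different recovery proofs.

| Proof | Task | Dual certificate | Logarithms | Entrywise incoherence assumed? |
|---|---|---|---|---|
| [8] | Completion | Golfing | 2 | Yes |
| [9] | Completion | Golfing | 2 | No |
| [13] | Completion | Neumann sum, trace moments | 1 | No |
| [14] | Completion | U-statistics | 1 | No |
| [10] | Robust PCA | Golfing and least squares | 2 | Yes |
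| [1] | Both | Golfing and least squares | 2 | Yes |
| This paper | Both | **None** | 1 | Yes |

Is a certificate needed at all? We compare objective values directly, which has three benefits.

1) **One argument for both tasks.** Sampling at rate $p$ captures about a fraction $p$ of the $\ell_1$ norm of every perturbation, up to an error controlled by its component normal to the tangent space. The upper estimate gives TRPCA, and the lower estimate gives TC.

2) **Fewer ingredients.** Three short lemmas replace the thirteen used in [1]. There is no iteration over batches, no inversion of a sampling operator and no derandomization of signs.

3) **Stronger conclusions.** One logarithm suffices, and the corruptions may be chosen after their support is drawn.

The tools have a history. On the tangent space alone, our inequality is an $\ell_1$ subspace embedding, and our treatment of that part follows the strategy of Talagrand [15] and Cohen and Peng [16]. The independent second sample goes back to [17]. Lemma 3 is a tail version, for the absolute value, of the contraction principle [18, Theorem 4.12]. Symmetrization, contraction and nuclear norm duality were combined for approximate completion in [19]. The closest work on robust PCA that we know is by Gong, Lai and Ma [20]. They bound the sampled $\ell_1$ norm on the tangent space by generic chaining, for ranks up to about $\sqrt n$, to study a nonconvex model. The step added here is to extend such an estimate to all perturbations, with an error term that the growth of the nuclear norm absorbs.

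## 2 Notations and Preliminaries

### 2.1 Notations

Tensors lie in $\mathbb R^{n\times n\times n_3}$ with $n\ge2$, and $N=n^2n_3$. For a position $a=(i,j,k)$, the unit tensor at $a$ is $\mathfrak e_a$. The $k$-th frontal slice of $\mathcal A$ is $\mathbf A^{(k)}$. The inner product and the norms $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ are entrywise. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. We write $\Omega\sim\mathrm{Ber}(p)$ when $\Omega$ contains each position independently with probability $p$.

### 2.2 Transformation and T-SVD

Fix $\mathbf L\in\mathbb R^{n_3\times r_3}$ with $\mathbf L^T\mathbf L=\mathbf I$. The transformed slices, nuclear norm and spectral norm of $\mathcal A$ are

$$\overline{\mathbf A}_l=\sum_k L_{kl}\mathbf A^{(k)}\quad(1\le l\le r_3),\qquad \|\mathcal A\|_*=\sum_l\|\overline{\mathbf A}_l\|_*,\qquad \|\mathcal A\|=\max_l\|\overline{\mathbf A}_l\|.$$

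Let $\mathbb S$ be the space of tensors whose tubes $\mathcal A(i,j,:)$ all lie in the range of $\mathbf L$. An element of $\mathbb S$ is specified by its transformed slices, which may be arbitrary. For any tensor $\mathcal G$ and any $\mathcal H\in\mathbb S$,

$$\langle\mathcal G,\mathcal H\rangle=\sum_l\langle\overline{\mathbf G}_l,\overline{\mathbf H}_l\rangle\le\|\mathcal G\|\,\|\mathcal H\|_*.\tag{1}$$

Let $\mathcal X_0\in\mathbb S$ have tubal rank $R\ge1$, the largest rank of a transformed slice. Its skinny t-SVD writes these slices as $\mathbf U_l\mathbf\Sigma_l\mathbf V_l^T$. Here $\mathbf U_l,\mathbf V_l\in\mathbb R^{n\times R}$ have orthonormal columns, and $\mathbf\Sigma_l$ is diagonal and nonnegative. Define three elements of $\mathbb S$ by their transformed slices:

$$\begin{aligned}
\mathcal Z&:\quad \mathbf U_l\mathbf V_l^T,\\
\mathcal G^\perp&:\quad(\mathbf I-\mathbf U_l\mathbf U_l^T)\,\overline{\mathbf G}_l\,(\mathbf I-\mathbf V_l\mathbf V_l^T),\\
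\mathcal P_T\mathcal G&:\quad\overline{\mathbf G}_l-(\mathbf I-\mathbf U_l\mathbf U_l^T)\,\overline{\mathbf G}_l\,(\mathbf I-\mathbf V_l\mathbf V_l^T).
\end{aligned}$$

In t-product notation, $\mathcal Z=\mathcal U*_L\mathcal V^T$. The map $\mathcal P_T$ is the orthogonal projection onto the tangent space, and $\mathcal H=\mathcal P_T\mathcal H+\mathcal H^\perp$ for $\mathcal H\in\mathbb S$.

### 2.3 Standard Facts

The proofs quote three general facts.

**Bernstein's inequality** [21, Theorem 1.6]. Let $\mathbf B_a$ be independent, centered $d\times d$ random matrices with $\|\mathbf B_a\|\le b$. Suppose that $\sum_a\mathbb E\mathbf B_a\mathbf B_a^T$ and $\sum_a\mathbb E\mathbf B_a^T\mathbf B_a$ have norm at most $v$. Then

$$\mathbb P\Big(\Big\|\sum_a\mathbf B_a\Big\|>t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).\tag{2}$$

**Nets** [22, Section 4.4]. There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|\mathbf A\|\le2\max_{x,y\in\mathcal N}x^T\mathbf Ay$ for all $\mathbf A\in\mathbb R^{n\times n}$.

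**Binomial median** [23]. If $\Omega\sim\mathrm{Ber}(p)$, then $|\Omega|\ge\lfloor pN\rfloor$ with probability at least $1/2$.

## 3 Tensor Recovery via ATNN Minimization

### 3.1 Models

For a given COM and $\lambda=1/\sqrt n$, the models of [1, Eq. (12)] are

$$\begin{aligned}
(\mathrm{TRPCA}):&\quad\min_{\mathcal X\in\mathbb S,\ \mathcal E}\ \|\mathcal X\|_*+\lambda\|\mathcal E\|_1\quad\text{s.t. }\mathcal X+\mathcal E=\mathcal X_0+\mathcal E_0,\\
(\mathrm{TC}):&\quad\min_{\mathcal X\in\mathbb S}\ \|\mathcal X\|_*\quad\text{s.t. }\mathcal P_\Omega\mathcal X=\mathcal P_\Omega\mathcal X_0.
\end{aligned}\tag{3}$$

The "max" printed there is a misprint, and the constraint $\mathcal X\in\mathbb S$ is part of the definition of the ATNN [1, Eq. (5)]. The *joint models* [1, Eq. (13)] also minimize over $\mathbf L$.

### 3.2 Incoherence Conditions

**Definition 1.** The tensor $\mathcal X_0$ is $\mu$-incoherent if, for all $i,j,k$,

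$$\sum_lL_{kl}^2\|\mathbf U_l^Te_i\|_2^2\le\frac{\mu R}n,\qquad\sum_lL_{kl}^2\|\mathbf V_l^Te_j\|_2^2\le\frac{\mu R}n,\qquad\|\mathcal Z\|_\infty\le\frac{\sqrt{\mu R}}n.\tag{4}$$

**Remark 1.** These are the conditions [1, Eq. (14)] in the form that the proofs of [1] use. There are two differences from the printed text.

- The first sum is $\|\mathcal U^T*_L\mathring{\mathfrak e}_i\|_F^2$ for the column basis tensor with its unit entry in slice $k$. The definition in [1] mentions only $k=1$, but Eq. (12) of its supplement requires every $k$. Example 3 shows that $k=1$ alone is insufficient.
- The third condition is printed with the Frobenius norm and used with the infinity norm. The printed version implies ours, and it would force $\mu\ge n^2$.

### 3.3 Main Results

In both theorems, $\mathbf L$ is any fixed COM and $\mathcal X_0\in\mathbb S$ satisfies (4).

**Theorem 1 (TRPCA Theorem).** *There is a universal constant $\rho_s>0$ with the following property. Let $\Omega_0$ be uniform among the sets of $m\le\rho_sN$ positions. With probability at least*

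$$1-16N\exp\Big(-\frac{\rho_sn}{300\mu R}\Big)-8r_3e^{-n},$$

*the pair $(\mathcal X_0,\mathcal E_0)$ is the unique solution of the TRPCA model (3), simultaneously for all $\mathcal E_0$ supported in $\Omega_0$.*

**Theorem 2 (TC Theorem).** *If $\Omega\sim\mathrm{Ber}(p)$, then $\mathcal X_0$ is the unique solution of the TC model (3) with probability at least*

$$1-16N\exp\Big(-\frac{pn}{300\mu R}\Big).$$

**Corollary 1.** *(a) For arbitrary $n_3$, the failure probabilities above are at most $24/(nn_3)$ under the respective conditions*

$$\max(\mu R,1)\le\frac{\rho_sn}{900\log(nn_3)},\qquad p\ge\frac{900\mu R\log(nn_3)}n.$$

*(b) Fix $A>0$ and suppose that $\log(nn_3)\le A\log^2n$. Then the failure probabilities are at most $c_1/(nn_3)$ under the respective conditions of [1],*

$$R\le\frac{\rho_rn}{\mu\log^2n},\qquad p\ge\frac{c_0\mu R\log^2n}n,\tag{5}$$

*where $\rho_r=\rho_s/(900A)$, $c_0=900A$, and $c_1$ depends only on $A$.*

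**Proof.** In each case the exponential multiplying $16N$ is at most $(nn_3)^{-3}$, while $N\le(nn_3)^2$. In (a), the TRPCA condition gives $n\ge3\log(nn_3)$, so $8r_3e^{-n}\le8/(nn_3)$. In (b), $nn_3\cdot r_3e^{-n}\le\exp(2A\log^2n-n)$, which is bounded in $n$. ∎

**Remark 2.** Part (b) is the conclusion of Theorems 2 and 3 of [1] for model (3). It covers every polynomial growth of $n_3$ in $n$. The statements in [1] also include unrestricted $n_3$ and the joint models. We do not prove those two extensions, because Section 5 shows that they are false.

**Remark 3.** If $\mathcal X_0=0$, completion is trivial, and the proof of Theorem 1 applies with $\mathcal Z=0$, $\mathcal P_T=0$ and $\mu R$ replaced by $1$.

## 4 The Proof of the Exact Recovery Theorems

### 4.1 Two Estimates

Write $\kappa=\mu R$ and $\nu=2\kappa/n$. The first lemma collects deterministic facts.

**Lemma 1.** *For every position $a$, every tensor $\mathcal G$ and every $\mathcal H\in\mathbb S$:*

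*(a)* $\|\mathcal P_T\mathfrak e_a\|_F^2\le\nu$, $\ \|\mathcal P_T\mathfrak e_a\|_\infty\le\nu$ *and* $\|\mathfrak e_a\|\le\sqrt\kappa$;

*(b)* $\langle\mathcal G,\mathcal H\rangle\le\|\mathcal P_T\mathcal G\|_\infty\|\mathcal H\|_1+\|\mathcal G\|\,\|\mathcal H^\perp\|_*$;

*(c)* $\|\mathcal X_0+\mathcal H\|_*-\|\mathcal X_0\|_*\ge\|\mathcal H^\perp\|_*-\frac{\sqrt\kappa}n\|\mathcal H\|_1$.

For the second lemma, let $\Omega,\Omega'\sim\mathrm{Ber}(p)$ be independent, and let $\Xi$ be the tensor with entries $\xi_a=1_{a\in\Omega}-1_{a\in\Omega'}$. These entries are independent and symmetric, take values in $\{-1,0,1\}$, and satisfy $\mathbb E\xi_a^2\le2p$.

**Lemma 2 (Sampling inequality).** *Let $pn\ge64\kappa$ and $\beta\ge8\sqrt\kappa$. Outside an event of probability at most $8Ne^{-pn/(300\kappa)}+4\,\mathbb P(\|\Xi\|>\beta)$,*

$$\Big|\,\|\mathcal P_\Omega\mathcal H\|_1-p\|\mathcal H\|_1\Big|\le\frac p2\|\mathcal H\|_1+2\beta\|\mathcal H^\perp\|_*\qquad\text{for all }\mathcal H\in\mathbb S.\tag{6}$$

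Both lemmas are proved in Section 4.4. Each theorem follows from a choice of $\beta$.

### 4.2 Proof of Theorem 1

Put $K=1536$, $p=\rho_s=e^{-K}/K$ and $\beta=\sqrt n/4$. We may assume $pn\ge64\kappa$, since otherwise the claimed probability is negative. As $p\le1/16$, this gives $n\ge1024\kappa$, that is, $\beta\ge8\sqrt\kappa$.

**Step 1: The spectral norm.** For all real $s$ we have $\mathbb Ee^{s\xi_a}\le e^{s^2/K}$. For $|s|\ge K$ this follows from $|\xi_a|\le1$. For $|s|\le K$,

$$\mathbb Ee^{s\xi_a}\le1+2p(\cosh s-1)\le1+ps^2e^K=1+s^2/K.$$

For unit vectors $x,y$, the coefficients of $x^T\overline\Xi_ly=\sum_{i,j,k}\xi_{ijk}x_iy_jL_{kl}$ have squares summing to $1$. Chernoff's bound gives $\mathbb P(x^T\overline\Xi_ly>\sqrt n/8)\le e^{-Kn/256}=e^{-6n}$. A union bound over $l$ and $x,y\in\mathcal N$ yields

$$\mathbb P(\|\Xi\|>\beta)\le r_3\,81^ne^{-6n}\le r_3e^{-n}.$$

**Step 2: The support.** Call a set $\Gamma$ *good* if

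$$\|\mathcal P_\Gamma\mathcal H\|_1\le\frac{3p}2\|\mathcal H\|_1+\frac{\sqrt n}2\|\mathcal H^\perp\|_*\qquad\text{for all }\mathcal H\in\mathbb S.$$

A set satisfying (6) is good, and subsets of good sets are good. The event $|\Omega|\ge m$ has probability at least $1/2$. Conditionally on it, a uniform $m$-subset of $\Omega$ has the law of $\Omega_0$. Hence, by Lemma 2,

$$\mathbb P(\Omega_0\text{ is not good})\le2\,\mathbb P(\Omega\text{ is not good})\le16Ne^{-pn/(300\kappa)}+8r_3e^{-n}.$$

**Step 3: The objective.** Let $\Omega_0$ be good and let $\mathcal E_0$ be supported in it. Every other feasible pair is $(\mathcal X_0+\mathcal H,\mathcal E_0-\mathcal H)$ with $0\ne\mathcal H\in\mathbb S$. By the triangle inequality on $\Omega_0$,

$$\lambda\|\mathcal E_0-\mathcal H\|_1-\lambda\|\mathcal E_0\|_1\ge\lambda\|\mathcal H\|_1-2\lambda\|\mathcal P_{\Omega_0}\mathcal H\|_1\ge\lambda(1-3p)\|\mathcal H\|_1-\|\mathcal H^\perp\|_*.$$

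Add Lemma 1(c). The terms $\|\mathcal H^\perp\|_*$ cancel, so the objective increases by at least

$$\lambda\big(1-3p-\sqrt{\kappa/n}\,\big)\|\mathcal H\|_1\ge\tfrac\lambda2\|\mathcal H\|_1>0.\qquad∎$$

### 4.3 Proof of Theorem 2

Again we may assume $pn\ge64\kappa$. Put $\beta=pn/(8\sqrt\kappa)$, which is at least $8\sqrt\kappa$.

The slice $\overline\Xi_l$ is the sum of the independent matrices $\xi_{ijk}L_{kl}e_ie_j^T$. By Lemma 1(a) and $\sum_kL_{kl}^2=1$, inequality (2) applies with $b=\sqrt\kappa$ and $v=2pn$. Thus

$$\mathbb P(\|\Xi\|>\beta)\le2nr_3\exp\Big(-\frac{3pn}{784\kappa}\Big)\le2Ne^{-pn/(300\kappa)}.$$

By Lemma 2, inequality (6) holds with the probability claimed in the theorem.

Every other feasible tensor is $\mathcal X_0+\mathcal H$ with $0\ne\mathcal H\in\mathbb S$ and $\mathcal P_\Omega\mathcal H=0$. For such $\mathcal H$, (6) gives

$$\|\mathcal H^\perp\|_*\ge\frac p{4\beta}\|\mathcal H\|_1=\frac{2\sqrt\kappa}n\|\mathcal H\|_1.$$

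By Lemma 1(c), $\|\mathcal X_0+\mathcal H\|_*-\|\mathcal X_0\|_*\ge\frac{\sqrt\kappa}n\|\mathcal H\|_1>0$. ∎

### 4.4 Proofs of the Lemmas

#### 4.4.1 Proof of Lemma 1

(a) The transformed slices of $\mathfrak e_{ijk}$ are $L_{kl}e_ie_j^T$. With $u_l=\|\mathbf U_l^Te_i\|_2^2$ and $v_l=\|\mathbf V_l^Te_j\|_2^2$, condition (4) gives

$$\|\mathcal P_T\mathfrak e_{ijk}\|_F^2=\sum_lL_{kl}^2(u_l+v_l-u_lv_l)\le\nu.$$

Entry $b$ of $\mathcal P_T\mathfrak e_a$ is $\langle\mathcal P_T\mathfrak e_a,\mathcal P_T\mathfrak e_b\rangle$, so the second bound follows by Cauchy–Schwarz. Summing the first condition of (4) over $i$ gives $R\sum_lL_{kl}^2\le\kappa$. Hence $\|\mathfrak e_{ijk}\|=\max_l|L_{kl}|\le\sqrt\kappa$.

(b) Write $\langle\mathcal G,\mathcal H\rangle=\langle\mathcal P_T\mathcal G,\mathcal H\rangle+\langle\mathcal G,\mathcal H^\perp\rangle$. Apply Hölder's inequality to the first term and (1) to the second.

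(c) This is the usual subgradient estimate. Obtain $\mathcal W\in\mathbb S$ from $\mathcal H^\perp$ by replacing every nonzero singular value of every transformed slice by $1$. Then $\mathbf U_l^T\overline{\mathbf W}_l=0$ and $\overline{\mathbf W}_l\mathbf V_l=0$, so $\|\mathcal Z+\mathcal W\|\le1$. By (1),

$$\|\mathcal X_0+\mathcal H\|_*\ge\langle\mathcal Z+\mathcal W,\mathcal X_0+\mathcal H\rangle=\|\mathcal X_0\|_*+\langle\mathcal Z,\mathcal H\rangle+\|\mathcal H^\perp\|_*.$$

Finally, $|\langle\mathcal Z,\mathcal H\rangle|\le\frac{\sqrt\kappa}n\|\mathcal H\|_1$ by (4). ∎

#### 4.4.2 Proof of Lemma 2

We first show that absolute values can be dropped in the presence of symmetric signs.

**Lemma 3.** *For every function $\Psi:\mathbb S\to\mathbb R$,*

$$\mathbb P\Big(\exists\,\mathcal H\in\mathbb S:\ \sum_a\xi_a|\mathcal H_a|>\Psi(\mathcal H)\Big)\le\mathbb P\Big(\exists\,\mathcal H\in\mathbb S:\ \sum_a\xi_a\mathcal H_a>\Psi(\mathcal H)\Big).$$

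**Proof.** Remove the absolute values one position at a time. At position $a$, condition on $|\xi_a|$ and on all other entries, which leaves one fair sign $\varepsilon$. Let $h(\mathcal H)=|\xi_a|\mathcal H_a$, and let $g(\mathcal H)$ be the current sum over the other positions minus $\Psi(\mathcal H)$. We compare the events

$$\{\exists\,\mathcal H:\ g+\varepsilon|h|>0\}\qquad\text{and}\qquad\{\exists\,\mathcal H:\ g+\varepsilon h>0\}.$$

If the first occurs for $\varepsilon=-1$, the second occurs for both signs. If the first occurs only for $\varepsilon=+1$, the second occurs for at least one sign. So the probability never decreases. ∎

Now set

$$D_\Omega(\mathcal H)=\|\mathcal P_\Omega\mathcal H\|_1-p\|\mathcal H\|_1,\qquad\Psi(\mathcal H)=\frac p4\|\mathcal H\|_1+\beta\|\mathcal H^\perp\|_*.$$

Inequality (6) says that $|D_\Omega|\le2\Psi$ on $\mathbb S$.

**Step 1: One tensor.** Fix $0\ne\mathcal H\in\mathbb S$. By hypothesis, $\nu\le p/32$ and $\sqrt\kappa\le\beta/8$. Lemma 1(a) and (b) with $\mathcal G=\pm\mathfrak e_a$ give

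$$\|\mathcal H\|_\infty\le\nu\|\mathcal H\|_1+\sqrt\kappa\,\|\mathcal H^\perp\|_*\le\Psi(\mathcal H)/8.$$

The centered variable $D_{\Omega'}(\mathcal H)$ therefore has variance at most $p\|\mathcal H\|_1\|\mathcal H\|_\infty\le\Psi(\mathcal H)^2/2$. By Chebyshev's inequality, $|D_{\Omega'}(\mathcal H)|\le\Psi(\mathcal H)$ with probability at least $1/2$.

**Step 2: All tensors.** For each $\Omega$ violating (6), choose a violating $\mathcal H$. By Step 1, with probability at least $1/2$ over $\Omega'$,

$$\Big|\sum_a\xi_a|\mathcal H_a|\Big|=|D_\Omega(\mathcal H)-D_{\Omega'}(\mathcal H)|>\Psi(\mathcal H).$$

Since $\Xi$ and $-\Xi$ have the same law, dropping the outer absolute value costs another factor of $2$. Lemma 3 and Lemma 1(b) then give

$$\begin{aligned}
\mathbb P\big((6)\text{ fails}\big)&\le4\,\mathbb P\big(\exists\,\mathcal H\in\mathbb S:\ \langle\Xi,\mathcal H\rangle>\Psi(\mathcal H)\big)\\
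&\le4\,\mathbb P\big(\|\mathcal P_T\Xi\|_\infty>p/4\big)+4\,\mathbb P\big(\|\Xi\|>\beta\big).
\end{aligned}$$

**Step 3: Union bound.** Entry $a$ of $\mathcal P_T\Xi$ is $\sum_b\xi_b(\mathcal P_T\mathfrak e_a)_b$. By Lemma 1(a), its terms are bounded by $\nu$ and its variance is at most $2p\nu$. Inequality (2) with $d=1$ gives

$$\mathbb P\big(\|\mathcal P_T\Xi\|_\infty>p/4\big)\le2N\exp\Big(-\frac{3p}{200\nu}\Big)\le2Ne^{-pn/(300\kappa)}.$$

This proves Lemma 2 and completes the proofs of both theorems. ∎

## 5 Counterexamples

This section justifies Remarks 1 and 2; the proofs above do not depend on it. Fix any proposed constants $c_0,\rho_r>0$ and $0<\rho_s<1$. Take $p=1/2$, $m=\lfloor\rho_sN\rfloor$ and $n$ large. On $\Omega_0$, let $\mathcal E_0$ equal $-\mathcal X_0$ where $\mathcal X_0\ne0$, and $1$ elsewhere.

All three examples use one observation. Suppose that zeroing a nonempty set $J$ of nonzero entries of $\mathcal X_0$ gives an admissible tensor whose nuclear norm is no larger. Then unique recovery fails in TC whenever $J\cap\Omega=\varnothing$. It fails in TRPCA whenever $J\subseteq\Omega_0$, because the change also lowers $\|\mathcal E\|_1$.

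### 5.1 Jointly Optimized Transforms

**Example 1.** Let $n_3=4n^2$ and $r_3=1$. Let $\mathcal X_0$ equal $1$ on the tube $(1,1,:)$ and $0$ elsewhere. Under its mode-3 singular vector $\mathbf L=\mathbf 1/\sqrt{n_3}$, it satisfies (4) with $\mu=R=1$, and hence (5).

In the joint models, the least nuclear norm of a tensor supported on one tube is its Frobenius norm. Indeed, $\|\mathcal X\|_*\ge\|\mathcal X\|_F$ on $\mathbb S$, with equality when a column of $\mathbf L$ is parallel to that tube. Zeroing any entry of the tube thus lowers the cost. Both joint models fail with probability tending to $1$.

Imposing the hypotheses under the *final* learned transform, as in [1, Remark 2], does not repair the claim.

- For TC, take the same tensor with $r_3=2$. Let the columns of $\widehat{\mathbf L}$ be the normalized indicators of the observed and the missing positions of the tube. The pair $(\mathcal P_\Omega\mathcal X_0,\widehat{\mathbf L})$ is a global minimizer, since it attains the lower bound $\|\mathcal P_\Omega\mathcal X_0\|_F$. With probability tending to $1$, both sets have at least $n^2$ elements. Then, under $\widehat{\mathbf L}$, the tensor $\mathcal X_0$ lies in $\mathbb S$ and satisfies (4) with $\mu=R=1$, yet it is not recovered.
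- For TRPCA, take $\mathcal X_0=0$, which meets the hypotheses under every transform. Since $m>n^3$, some tube of $\mathcal E_0$ contains $s>n$ ones. Moving that tube into $\mathcal X$ lowers its cost from $s/\sqrt n$ to $\sqrt s$.

The reduction in [1] treats the learned transform as fixed, although it depends on the random support. That reduction is valid for a transform learned from independent data, provided $\mathcal X_0$ meets the hypotheses under it. By a union bound, one may also choose adaptively among $M$ such transforms fixed in advance, at the cost of a factor $M$ in the failure probability.

### 5.2 Unrestricted Third Dimension

**Example 2.** Let $\mathbf L=\mathbf I$ and $s=\lceil\max(2c_0,1/\rho_r)\log^2n\rceil$. Let every slice of $\mathcal X_0$ equal $1$ on its first $s$ rows and $0$ elsewhere. Then (4) holds with $R=1$ and $\mu=n/s$, and (5) follows.

Zeroing the $s$ nonzero entries in one column of one slice lowers the nuclear norm. There are $nn_3$ disjoint sets $J$ of this kind. Take $n_3=\lceil(2/\rho_s)^s\rceil$. A $\mathrm{Ber}(\rho_s/2)$ set contains one of them with probability at least $1-e^{-n}$. Each of $\Omega^c$ and $\Omega_0$ can be coupled to contain such a Bernoulli set with probability tending to $1$. Both models (3) therefore fail with probability tending to $1$.

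Here $\log n_3=O(\log^2n)$, so the range in Corollary 1(b) is of the best possible order.

### 5.3 Incoherence in the First Slice Only

**Example 3.** Let $n_3=n^2+2$, $f=(0,0,1/n,\dots,1/n)^T$ and $\mathbf L=[f+e_2,\ f-e_2]/\sqrt2$. Let the only nonzero tube of $\mathcal X_0$ be $\mathcal X_0(1,1,:)=f+e_2/2$. Then $R=1$, and the only nonzero tube of $\mathcal Z$ is $\sqrt2f$. The third condition of (4) holds with $\mu=2$. The first two hold at $k=1$, because the first row of $\mathbf L$ vanishes.

Zeroing entry $(1,1,2)$ keeps the tensor in $\mathbb S$ and leaves its nuclear norm equal to $\sqrt2$. Unique recovery thus fails with probability at least $1/2$ in TC and at least $m/N$ in TRPCA.

## 6 Conclusion

For every fixed column-orthogonal transform, exact recovery in TRPCA and TC follows from the two sides of the sampling inequality (6). Its proof needs a second sample, a comparison of signs and Bernstein's inequality. The case $n_3=1$ gives certificate-free proofs for square matrix completion and robust PCA, with one logarithm fewer than in [8, 10].

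**Limitations.** The constants are not optimized. In particular, the net argument gives a very small $\rho_s$, which a sharper bound on $\|\Xi\|$ would improve directly. Theorem 2 uses the entrywise bound in (4). That bound is a hypothesis of the TC theorem in [1], but certificate arguments for completion can dispense with it [9, 13, 14]. Finally, a guarantee for the joint models needs additional assumptions, which we have not identified.
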